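# Power laws for the nearest-neighbor classifier on subanalytic problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the patterns, labels and norm of a two-class problem are specified by globally subanalytic functions, such as piecewise polynomials. We show that the error of the $k$-nearest-neighbor classifier, with $k$ fixed and $M$ reference patterns, either converges exponentially fast or satisfies

$$|P_M(\text{error})-P_\infty(\text{error})|=M^{-\lambda+o(1)}$$

for a positive *rational* number $\lambda$. The upper bound holds for all $M$, and the lower bound outside a set of logarithmic density zero. The features need not have a density, and the posterior probabilities may be discontinuous. If the probabilities of balls are comparable to a subanalytic function, the error has a complete asymptotic expansion. The proof continues analytically the complex powers of a subanalytic volume, which can have branch points as well as poles.

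## 1 INTRODUCTION

A *learning curve* records the error of a classifier as its training sample grows. Such curves are routinely fitted by power laws, although a power law has been derived only in special circumstances (Viering and Loog, 2023). For the nearest-neighbor classifier, Snapp, Psaltis and Venkatesh (1991) obtained the law $aM^{-2/n}$ for smooth densities in $\mathbf R^n$ that stay away from zero. Their simulations suggested that such scaling holds more widely.

Many problems violate these hypotheses. Densities vanish or blow up, classes meet along sharp boundaries, and patterns lie on singular sets of several dimensions. Some hypothesis is needed, since convergence can be arbitrarily slow (Cover, 1968). The question is whether a power law is a product of smoothness or of something more general.

Here we show that it follows from a finite analytic description of the problem, however singular. In this class nothing lies between power-law and exponential convergence, and the exponent is always rational.

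## 2 TAME CLASSIFICATION PROBLEMS

Throughout, *subanalytic* means globally subanalytic. These are the sets and functions defined by first-order formulas from polynomials and from functions analytic near a compact cube, restricted to that cube. We use their basic properties, such as analytic cell decomposition, freely (van den Dries and Miller, 1996).

> A two-class problem is *tame* if it arises as follows. A latent vector $\xi$ has a subanalytic probability density. The feature vector $\mathbf X\in\mathbf R^n$ is a subanalytic function of $\xi$, and so is the conditional probability that the class is $\omega_1$ rather than $\omega_2$. Distances are measured in a subanalytic norm.

For example, the features may be produced from uniform noise by any network of rectified linear and polynomial units, and labeled by another such network. Truncated normal mixtures are allowed, as are Minkowski norms of rational order. A *tame family* is one whose data are jointly subanalytic in a parameter, such as the weights of these networks.

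### 2.1 VOLUMES AND LOGARITHMS

A function is *constructible* if it is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions. A *volume function* is a finite-valued function $U(x)=\operatorname{vol}\{w:(x,w)\in W\}$ with $W$ subanalytic. We need three known results.

**(S1) Integration** (Comte, Lion and Rolin, 2000; Cluckers and Miller, 2011). If $f(x,w)$ is constructible and integrable in $w$ for every $x$ in a subanalytic set, then $\int f\,dw$ is constructible on that set.

**(S2) Preparation** (Parusiński, 1994; Lion and Rolin, 1997). Given finitely many subanalytic functions of $(x,w)\in\mathbf R^m\times\mathbf R$, there is a finite partition into subanalytic cells with the following property. On each cell with open fibers there is a subanalytic center $c(x)$ such that $\rho=|w-c(x)|$ parametrizes the fiber by an interval $(\alpha(x),\beta(x))$, and each function equals $A(x)\rho^ru$. Here $A$ is subanalytic, $r$ is rational, and $1/2<u<2$.

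**(S3) Rectilinearization** (Cluckers and Miller, 2013, Theorem 1.5, followed by a power substitution). Given finitely many subanalytic functions on $A\subset\mathbf R^m$, the set $A$ is, up to a null set, a finite disjoint union of diffeomorphic images of sets $V\times(0,1)^d$, with $V\subset(0,1)^{m-d}$ open. In the coordinates $(v,y)$, each function and the Jacobian is either zero or a monomial $y^e$, $e\in\mathbf Z^d$, times a function analytic and nonvanishing near $\overline V\times[0,1]^d$. If the data depend subanalytically on a parameter, the exponents $e$ range over a finite set.

We write $f\asymp g$, and call $f$ and $g$ *comparable*, if $C^{-1}g\le f\le Cg$. Constants may depend on the problem and change from line to line.

## 3 THE LEARNING CURVE

Fix $k\ge1$. The classifier takes a majority vote among the $k$ nearest of $M$ independent reference patterns. Distance ties are broken at random, and tied votes go to $\omega_1$. Its probability of error $P_M$, averaged over the reference sample, has a limit $P_\infty$. For $k=1$ this limit is $2\,\mathbf E[\eta(1-\eta)]$, where $\eta(\mathbf x)=P(\omega_1\mid\mathbf x)$ (Cover and Hart, 1967; Stone, 1977).

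Following work of Cover (1968) and of Fukunaga and Hummels (1987), Snapp, Psaltis and Venkatesh (1991) stated the following rate for $k=1$ and the Euclidean norm.

**Theorem 1** *If the class-conditional densities have bounded third derivatives, and the total density has a positive lower bound on its support, then $P_M=P_\infty+aM^{-2/n}+o(M^{-2/n})$ for some constant $a$.*

Complete expansions were later obtained under further smoothness and boundary conditions (Psaltis, Snapp and Venkatesh, 1994; Snapp and Venkatesh, 1998). Results for rougher distributions, such as those of Kulkarni and Posner (1995) and Chaudhuri and Dasgupta (2014), give bounds. They do not show that an individual learning curve has an exponent.

### 3.1 THE POWER LAW

A set $\mathcal E$ of positive integers has *logarithmic density zero* if $\sum_{M\in\mathcal E,\,M\le N}1/M=o(\log N)$. Our main result is the following.

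**Theorem 2** *For every tame problem and every fixed $k$, exactly one of the following holds.*

1. *$|P_M-P_\infty|\le Ce^{-M/C}$ for some $C$.*
2. *There is a rational $\lambda>0$ such that $|P_M-P_\infty|\le M^{-\lambda+o(1)}$ as $M\to\infty$, and $|P_M-P_\infty|=M^{-\lambda+o(1)}$ outside a set of logarithmic density zero.*

*The exponents that occur in a tame family have a common denominator.*

In the second case, the least sample size beyond which $|P_M-P_\infty|$ stays below $\delta$ is therefore $\delta^{-1/\lambda+o(1)}$ as $\delta\to0$, with no exceptional set. One further hypothesis gives the whole expansion.

**Theorem 3** *Suppose in addition that $P(\|\mathbf X-\mathbf x\|\le r)$ is comparable to a subanalytic function of $(\mathbf x,r)$. Then there are an integer $q$ and polynomials $Q_j$ such that*

$$P_M\sim P_\infty+\sum_{j\ge1}\frac{Q_j(\log M)}{M^{j/q}}.$$

*If every $Q_j$ vanishes, convergence is exponential. Otherwise $P_M-P_\infty\sim aM^{-\lambda}(\log M)^m$, with $a\ne0$ and an integer $m\ge0$, and $P_M$ is eventually strictly monotone.*

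The hypothesis holds for finite mixtures whose components live on bounded convex subanalytic sets of any dimensions, with densities comparable to polynomials. Indeed, the integral of a nonnegative polynomial of given degree over a convex set is comparable to its supremum times the volume of the largest inscribed simplex. In particular, it holds for the image of a uniform cube under a rectified linear network.

Both theorems rest on the following result.

**Theorem 4** *Let $A$ be a subanalytic set of finite volume, $U:A\to(0,1]$ a volume function, and $f$ a bounded constructible function. Put $Z(s)=\int_AfU^s$ for $\operatorname{Re}s\ge0$. There is an integer $q$ such that:*

*(a) $Z$ extends holomorphically to $\mathbf C\setminus(-\infty,0]$, and*

$$\log|Z(s)|\le C(1+|s|)\kappa^{-C}\qquad\text{when }|\arg s|=\pi-\kappa,\quad 0<\kappa\le\pi/2.$$

*(b) From either half-plane, $Z$ continues analytically across each point of the negative axis outside $q^{-1}\mathbf Z$.*

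*(c) If $U$ is comparable to a subanalytic function, then $Z$ is meromorphic, with poles in $q^{-1}\mathbf Z$.*

*If $A$, $U$ and $f$ are of the stated kinds jointly in an additional parameter, one $q$ serves for all its values.*

For analytic $U$, meromorphic continuation is due to Bernstein and Gelfand (1969) and Atiyah (1970). Cluckers, Comte, Rolin and Servi (2024) treat subanalytic $U$. The route from such a zeta function to a learning curve is Watanabe's (2009), for parametric Bayesian inference. For nearest neighbors, however, $U$ is the probability of a ball. It is generally not subanalytic, and $Z$ need not be meromorphic.

## 4 TWO EXAMPLES

Take $k=1$ and the Euclidean norm. Let $\mathbf X=(\xi_0,\pm H)$, with independent components, where $\xi_0$ is uniform on $(0,1)$ and the fair sign is the class. Then $P_\infty=0$. With $\xi_1,\xi_2$ independent and uniform on $(0,1)$, let $H=\xi_1^{1/\beta}$ or $H=\xi_1\xi_2$. The distribution function $D(h)$ of $H$ is respectively $h^\beta$ or $h\log(e/h)$. Define $h_M$ by $Mh_MD(h_M)=1$.

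A query at height $h$ is misclassified only if the ball of radius $h$ about it is empty. This has probability at most $\exp(-MhD(h)/C)$, and integration gives $P_M\le CD(h_M)$. Conversely, if $h\le h_M$, the ball of radius $3h_M$ has mass at most $C/M$, of which at least $1/(CM)$ belongs to the wrong class. With probability bounded below it contains exactly one reference pattern, and that pattern is of the wrong class. Thus $P_M\asymp D(h_M)$, which in the two cases reads

$$P_M\asymp M^{-\beta/(1+\beta)}\qquad\text{and}\qquad P_M\asymp\sqrt{\frac{\log M}{M}}.$$

The first problem is tame for rational $\beta$, so every rational exponent in $(0,1)$ occurs in the plane. Irrational $\beta$ shows that tameness cannot be dropped. The second problem is generated by polynomials, yet contains a fractional power of $\log M$. Hence the extra hypotheses in Theorems 3 and 4(c) cannot be dropped either.

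## 5 COMPLEX POWERS OF A VOLUME

We prove Theorem 4 by moving the domain of integration into complex space, as is customary for Mellin integrals of polynomials (see Nilsson and Passare, 2013). The difficulty is to avoid the complex zeros of $U$.

### 5.1 A NORMAL FORM

Call a function *simple* if it is constructible and comparable to a product $g\prod_l\log h_l$, where $g\ge0$ and $h_l\ge2$ are subanalytic.

**Lemma 1** *If $f(x,w)$ is simple, the set where $\int f\,dw=\infty$ is subanalytic, and off this set the integral is a finite sum of simple functions.*

*Proof.* It suffices to treat scalar $w$. Indeed, we can integrate one variable at a time, and a subanalytic set has positive measure exactly when it has interior, which is a subanalytic condition.

Apply (S2) to $g$ and the $h_l$, and put $\sigma=\log\rho$. On a cell,

$$f\,dw\asymp A(x)e^{(r+1)\sigma}\prod_lL_l(\sigma)\,d\sigma,\qquad L_l(\sigma)=\log(2A_l(x))+r_l\sigma\ge\log2.$$

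Where $A>0$, the integral diverges exactly when $r\ge-1$ and $\beta=\infty$, or $r\le-1$ and $\alpha=0$. Otherwise it is constructible by (S1), and we estimate it as follows.

If $r>-1$, the bounded slopes of the $L_l$ make it comparable to

$$A\beta^{r+1}(1-\alpha/\beta)\prod_lL_l(\log\beta).$$

The case $r<-1$ is symmetric. If $r=-1$, positivity of the affine functions $L_l$ makes it comparable to

$$A\log(\beta/\alpha)\prod_lL_l\big(\log\sqrt{\alpha\beta}\big),$$

and $\log(\beta/\alpha)\asymp(1-\alpha/\beta)\log(2\beta/\alpha)$. Each cell thus contributes a simple function. ∎

Put $\varrho(t)=e^{1-\sqrt t}$, so that $e^{-t}\le\varrho(t)$ for $t\ge0$. For a multi-index $\alpha$ write $(1+t)^\alpha=\prod_i(1+t_i)^{\alpha_i}$.

**Lemma 2** *In Theorem 4, $A$ is up to a null set a finite disjoint union of charts with coordinates $(v,t)$, $v$ bounded and $t\in(0,\infty)^d$, in which, with $y_i=e^{-t_i}$,*

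$$f\,dx=e^{-b\cdot t}G(t,y)\,dt\,dv,\qquad U=e^{-a\cdot t}F(t,y),\qquad F=\sum_{j=0}^Jy^{c_j}\big(P_j(t)+R_j(t,y)\big).$$

*The vectors $a,c_j$ have nonnegative integer entries, $b$ has positive integer entries, and $c_0=0$. The following hold uniformly in $v$, which is suppressed.*

*(N1) $P_j$ is a real polynomial with bounded coefficients. We have $(1+t)^\alpha\le CP_j(t)$ for $\alpha=0$ and for each exponent $\alpha$ occurring in $P_j$. If $a_i=c_{ji}=0$, then $P_j$ does not involve $t_i$.*

*(N2) $G$ and $R_j$ are polynomials in $t$ whose coefficients are bounded and holomorphic for $|y_i|<8$. Moreover $|R_j(\tilde t,y)|\le P_j(t)/10$ for all complex $\tilde t,y$ with $|\tilde t_i|\le2t_i$ and $|y_i|\le2\varrho(t_i)$.*

*(N3) If $U$ is comparable to a subanalytic function, then $F|_{y_i=0}$ does not involve $t_i$.*

*In a family, the entries of $a$ range over a finite set.*

*Proof.* By Lemma 1, $U=\sum U_j$ with $U_j$ constructible and $U_j\asymp g_j\prod_l\log h_{jl}$. Split $A$ according to which $g_j$ is largest, and call that one $g_0$. Apply (S3) to the $g_j$, the $h_{jl}$, all subanalytic functions appearing in $U_j$ and $f$, and the function in (N3) if there is one. Discard the terms that vanish.

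Then $g_j\asymp y^{a_j}$, with $a_j\ge a_0\ge0$ componentwise because $g_j\le g_0\le C$. Put $a=a_0$ and $c_j=a_j-a_0$. The assertion about families follows from (S3). Finite volume gives $b_i\ge1$. Also

$$F_j:=U_j/y^{a_j}\asymp\Pi_j(t),$$

where $\Pi_j$ is a product of factors $1+e\cdot t$ with $e\ge0$.

Work near one point of $\overline V\times[0,1]^d$. Absorb into $v$ those $y_i$ that are nonzero at this point. Then $F_j$ and $G$ are convergent series in monomials $t^\alpha y^e$, with finitely many $\alpha$, with $e$ bounded below, and with coefficients analytic in $v$.

A nonzero series of this kind cannot vanish on an open set of real $(v,t)$. Otherwise it would also vanish at $t+2\pi\mathrm i\,m$ for all $m\in\mathbf Z^d$, and hence as a polynomial in $t$ for fixed $y$. It follows that no negative power of $y_i$ occurs. For we could fix the other variables so that the coefficient of the lowest power is a nonzero polynomial in $t_i$, and obtain exponential growth in $t_i$.

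Next let $t^\alpha y^e$ occur in $F_j$. Let $S=\{i:e_i>0\}$, and let $\alpha'$ be $\alpha$ with the entries in $S$ replaced by zero. We claim that

$$t^{\alpha'}\le C\,\Pi_j(t)\qquad\text{when all }t_i\ge1.\tag{1}$$

Set $y_i=0$ for $i\notin S$, and regard the result as a polynomial in the $t_i$, $i\notin S$. Fix $v$ and $t_S$ in the chart so that its coefficient of $t^{\alpha'}$ is nonzero. For $i\notin S$ put $t_i=\zeta_i\rho^{w_i}$, with $w_i>0$ and generic $\zeta_i>0$, and let $\rho\to\infty$. The omitted terms decay faster than any power of $\rho$, so $|F_j|\ge\rho^{w\cdot\alpha'}/C$. Hence $w\cdot\alpha'$ is at most the $w$-weighted degree of $\Pi_j$, for every such $w$. By separation, $\alpha'$ is componentwise at most a convex combination of exponents of $\Pi_j$. The inequality of arithmetic and geometric means now gives (1).

Let $P_j$ consist of the terms with $e=0$, and $R_j$ of the rest. Restrict to $y_i<\varepsilon$, and write $t_i=t_i'+\log(1/\varepsilon)$ and $y_i=\varepsilon y_i'$. Group the terms of $R_j$ by the pair $(\alpha,S)$. On the region described in (N2), taken in the primed variables, (1) bounds each group by

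$$C\,\Pi_j(t)\prod_{i\in S}\big(t_i'+\log(1/\varepsilon)\big)^C\varepsilon\varrho(t_i').$$

Since $S$ is nonempty, this is $o(1)\Pi_j(t)$ as $\varepsilon\to0$, uniformly in $t'$. Thus $P_j\asymp\Pi_j$, and the bounds in (N1) and (N2) hold in the primed variables for all small $\varepsilon$. Constant factors are absorbed into $G$, $P_j$ and $R_j$.

If $a_i=c_{ji}=0$, then $U_j\le1$ forces $\Pi_j$ to be independent of $t_i$. By (1), every term of $F_j$ containing $t_i$ then contains $y_i$, which completes (N1). Under the hypothesis of (N3), $U$ is comparable to a monomial, necessarily $y^a$. Then $y^{c_j}\Pi_j$ is bounded, so the same reasoning applies whenever $c_{ji}=0$. This gives (N3).

Finally, by Cousin's lemma, the unit cube has a finite partition into cubes, each of which either misses $\overline V\times[0,1]^d$ or contains a point for which it is small enough for this construction. ∎

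### 5.2 THE CONTOUR

Fix a chart and a value of $v$. Call an index $i$ *active* if $a_i>0$, and *passive* otherwise. If none is active, $U$ is bounded below, and the chart contributes an entire function of exponential type. So assume that some index is active, and put

$$T=a\cdot t,\qquad\tau=\log T.$$

A rigid rotation of $t$ can meet zeros of $F$, as happens for $F=1+t_1e^{-t_2}$. We instead turn every term of $F$ through an angle proportional to the logarithm of its size. Terms of comparable size then turn together and cannot cancel.

Let $\gamma\in(0,1/4)$ be small. Choose a smooth $\psi:\mathbf R\to[0,1]$ that vanishes on $(-\infty,\gamma]$, equals $1$ on $[1-\gamma,\infty)$, and satisfies $|\psi(u)-u|\le2\gamma$ on $[0,1]$. Put $\psi_i=\psi(\log t_i/\tau)$ for active $i$, and $\psi_i=0$ for passive $i$. Let $\chi\in[0,1]$ be a fixed smooth function of $T/R$, equal to $0$ for $T\le R$ and to $1$ for $T\ge2R$, where $R$ is large.

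Given angles $\theta,\theta_i\in[0,2]$ with $|\theta_i-\theta|\le\gamma$ and $\theta_i\ge\theta/2$, define

$$\tilde t_i=t_i\,(1-\mathrm i\chi\theta/\tau)^{1-\psi_i}\,e^{-\mathrm i\chi\theta_i\psi_i},\tag{2}$$

with $\tilde t=t$ for $T\le R$. This map is smooth on the closed orthant, and its derivatives are polynomially bounded, uniformly in $R$ and the angles. It satisfies $t_i\le|\tilde t_i|\le2t_i$ and $-\theta_i\le\arg\tilde t_i\le0$.

Call an active index *long* if $t_i>T^\gamma$, and *top* if $t_i\ge T^{1-\gamma}$. For $W>0$ write $W^\flat=W^{1-\mathrm i\chi\theta/\tau}$.

**Lemma 3** *For small $\gamma$ and large $R$, the following holds whenever $T\ge R$. Let $K$ be a set of active indices, and suppose that $y_i=0$ for $i\in K$. For $i\notin K$, suppose that $|y_i|\le2\varrho(t_i)$ if $i$ is long, and that $y_i=e^{-\tilde t_i}$ otherwise. Then*

$$|F(\tilde t,y)-Y^\flat|\le Y/2,\qquad C^{-1}\le Y\le CT^C.$$

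*Here $Y$ is the sum of $Y_j=e^{-c_j\cdot t}P_j(t)$ over those $j$ for which $c_j$ vanishes on $K$.*

*Proof.* The sum includes $j=0$, which gives the lower bound on $Y$. By (N1), a passive $t_i$ occurs in $P_j$ only if $c_{ji}>0$, which gives the upper bound. Below, $o(1)$ refers to $T\to\infty$.

If $c_{ji}>0$ for some $i$ with $t_i>T^\gamma$, then $Y_j$ and the $j$th term of $F$ are both $O(T^C\varrho(T^\gamma))=o(1)$.

For every other $j$ in the sum, $y^{c_j}=(e^{-c_j\cdot t})^\flat$ exactly. Each variable occurring in $P_j$ is active or at most $T^\gamma$, so (2) gives

$$\tilde t_i=(1+t_i)^\flat\Big(\frac{t_i}{1+t_i}+O(\gamma)+o(1)\Big).$$

If $0<W\le CW_1$, then

$$\Big|W^\flat-\frac{W}{W_1}W_1^\flat\Big|\le\frac{2W|\log(W/W_1)|}{\tau}\le\frac{CW_1}{\tau}.\tag{3}$$

Apply (3) with $W=(1+t)^\alpha$ and $W_1=P_j(t)$, as (N1) permits. Summing over monomials gives

$$P_j(\tilde t)=P_j(t)^\flat\big(1+O(\gamma)+o(1)\big).$$

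By (N2), the $j$th term of $F$ is therefore $Y_j^\flat$ with relative error at most $1/10+O(\gamma)+o(1)$. Apply (3) again with $W=Y_j$ and $W_1=Y$, and sum over $j$. ∎

We take the branch of $\log F$ within distance $1$ of $(1-\mathrm i\chi\theta/\tau)\log Y$. It is continuous in $t$ and the angles, and joins the real logarithm on $T\le R$, where (N2) makes $F$ positive for every $K$. It satisfies

$$-C\le\log|F|\le C\log(2+T),\qquad|\arg F|\le C.\tag{4}$$

Adding a long index to $K$ changes $Y$ by $o(1)$, so the branches for different $K$ are consistent. If $\theta_i<\pi/2$ and

$$R^{\gamma/2}\cos\theta_i\ge1,\tag{5}$$

then a long index satisfies $\operatorname{Re}\tilde t_i\ge\sqrt{t_i}$ for $T\ge R$. In that case $|e^{-\tilde t_i}|\le\varrho(t_i)$, and $y_i=e^{-\tilde t_i}$ is allowed in Lemma 3.

Multiplying all angles by a number in $[0,1]$ deforms the real orthant into (2). Each face $t_i=0$ stays in the complex hyperplane $\tilde t_i=0$, on which a holomorphic $d$-form vanishes. By Stokes' theorem, the integral of such a form is unchanged, provided that it is holomorphic along the deformation and decays exponentially, uniformly along it.

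### 5.3 PROOF OF THEOREM 4

We treat one chart and the upper half-plane. The lower half-plane follows by conjugation.

**Part (a).** Take all $\theta_i=\theta<\pi/2$, and $R$ satisfying (5). Then

$$\operatorname{Re}(b\cdot\tilde t)\ge\cos\theta\sum_it_i,\qquad\text{and}\qquad a\cdot\tilde t=Te^{-\mathrm i\theta}+O(T^{1-\gamma})\ \text{ for }T\ge2R.$$

By (4), the integral of $e^{-(as+b)\cdot\tilde t}\,GF^s\,d\tilde t$ is holomorphic for $\operatorname{Re}(se^{-\mathrm i\theta})>0$. For real $s>0$ it equals the original integral, by deformation. Letting $\theta$ approach $\pi/2$ gives the continuation.

For $\arg s=\pi-\kappa$, take $\theta=(\pi-\kappa)/2$ and $R=C\kappa^{-2/\gamma}$. Then $\cos\theta=\sin(\kappa/2)$ and $\operatorname{Re}(se^{-\mathrm i\theta})=|s|\sin(\kappa/2)$. Hence $\operatorname{Re}(s\,a\cdot\tilde t)$ is nonnegative for $T\ge2R$, and is at least $-4|s|R$ elsewhere. Since $\operatorname{Re}s\le0$, (4) gives $|F^s|\le e^{C|s|}$. The integral is thus at most $C\kappa^{-C}e^{C|s|R}$, as required.

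**Part (b).** Let $q$ be a common multiple of all the nonzero $a_i$ in all charts. By Lemma 2, one $q$ serves a whole family. Fix $s_0<0$ outside $q^{-1}\mathbf Z$, and an integer $B$ with $a_is_0+B>0$ for all $i$.

Let $\mathcal T_i$ take the Taylor polynomial of degree less than $B$ in $y_i$ at $0$. Expanding $1=\prod_{i\text{ active}}\big(\mathcal T_i+(1-\mathcal T_i)\big)$ gives a finite decomposition

$$GF^s=\sum_{I,l}y^l\,\Phi_{I,l}.$$

Here $I$ is a set of active indices, $l\in\{0,\dots,B-1\}^I$, and $\Phi_{I,l}$ is obtained by taking the coefficient of $y_I^l$ and applying $1-\mathcal T_i$ for every other active $i$. This identity involves only finitely many derivatives of $GF^s$, at points where some of the $y_i$ are zero. Lemma 3 covers all these points. The function $\Phi_{I,l}$ does not involve $y_I$.

For one term, put

$$z_i(s)=\begin{cases}a_is+b_i+l_i,&i\in I,\\ a_is+b_i+B,&i\text{ active},\ i\notin I.\end{cases}$$

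No $z_i(s_0)$ vanishes. Use the contour with

$$\theta=\pi/2,\qquad\theta_i=\pi/2-\gamma\operatorname{sign}z_i(s_0)\quad(i\text{ active}).$$

An angle exceeds $\pi/2$ only if $i\in I$. Choose $R$ so that (5) holds for the other active indices.

Each Taylor coefficient of $GF^s$ is a power of $F$ times a polynomial in derivatives of $F$ and $G$. By Lemma 3, it is holomorphic and polynomially bounded in $t$ when the top variables outside $I$ range over the polydisc $|y_i|\le2\varrho(t_i)$. Cauchy's estimate for the remainders in these variables gives, for $T\ge2R$,

$$|\Phi_{I,l}|\le C(1+|t|)^C\prod_{i\text{ top},\ i\notin I}\big(|e^{-\tilde t_i}|/\varrho(t_i)\big)^B.$$

The factors $\varrho(t_i)^{-B}$, and the active variables that are not top, cost at most $\exp(CT^{1-\gamma})$. Locally uniformly in $s$, the whole integrand is therefore bounded by

$$C(1+|t|)^C\exp\Big(CT^{1-\gamma}-\sum_{i\text{ active}}t_i\operatorname{Re}\big(z_i(s)e^{-\mathrm i\theta_i}\big)-\sum_{i\text{ passive}}b_it_i\Big).\tag{6}$$

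The corresponding bound holds throughout the deformation.

The integral is thus holomorphic on the convex open set where all $\operatorname{Re}(z_i(s)e^{-\mathrm i\theta_i})$ are positive. This set contains $s_0$, where these numbers equal $|z_i(s_0)|\sin\gamma$. It also contains all large $s$ with argument near $\pi/4$. For such $s$, positivity persists throughout the deformation, so the integral equals that over the real orthant. Intersecting these sets and summing over $(I,l)$ continues $Z$ from the upper half-plane across $s_0$.

**Part (c).** By (N3), $\Phi_{I,l}$ is a polynomial in $t_I$ of bounded degree. On the real orthant, integration over $t_I$ produces negative integer powers of the $z_i(s)$, $i\in I$. The coefficients of the polynomial are linear combinations of its values at finitely many fixed $t_I$. By (6) with zero angles, their integrals over the remaining variables are holomorphic for $\operatorname{Re}s>-B/\max_ia_i$. Since $B$ can be arbitrarily large, $Z$ is meromorphic. ∎

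## 6 FROM SINGULARITIES TO THE LEARNING CURVE

### 6.1 A POLYNOMIAL UPPER BOUND

We first exclude the exponent zero.

**Lemma 4** *For a tame problem, $|P_M-P_\infty|\le CM^{-\varepsilon}$ for some $\varepsilon>0$.*

*Proof.* Up to a null set, split the latent space into open cells on which the feature map is analytic of constant rank. Take a cell decomposition of $\mathbf R^n$ compatible with their images. Refining and discarding null sets, we may assume that each latent piece maps submersively into one cell $S$. Each $S$ is carried diffeomorphically onto an open set by a coordinate projection.

After a further refinement, these projected coordinates and some of the latent coordinates form a chart on each piece. The two class densities on $S$ are therefore fiber integrals of nonnegative subanalytic functions. By Lemma 1 they are, almost everywhere, sums of simple functions. Off a subanalytic null set, their gradients have subanalytic upper bounds, and their sum has a positive subanalytic lower bound wherever it is nonzero.

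Hence there is an almost surely positive subanalytic function $r(\mathbf x)$ such that $|\eta(\mathbf x)-\eta(\mathbf x')|\le\|\mathbf x-\mathbf x'\|/r(\mathbf x)$ within each $S$. Decrease $r$ so that it is at most the distance to every other cell of no greater dimension. It remains almost surely positive, because the frontier of a cell has smaller dimension than the cell. For almost all pairs,

$$|\eta(\mathbf x)-\eta(\mathbf x')|\le\frac{\|\mathbf x-\mathbf x'\|}{\min(r(\mathbf x),r(\mathbf x'))}.$$

Let $E=\{r<\delta\}\cup\{\|\mathbf x\|>1/\delta\}$. Its probability is a constructible function of $\delta$ tending to zero, and so is $O(\delta^{\varepsilon'})$ for some $\varepsilon'>0$. By Stone's lemma, each of the $k$ neighbors $\mathbf X_{(j)}$ lies in $E$ with probability at most $C\,P(\mathbf X\in E)$ (Stone, 1977; Devroye, Györfi and Lugosi, 1996, Chapter 5).

Cover the ball of radius $1/\delta$ by $C\delta^{-3n}$ disjoint cubes of side $\delta^2$. By exchangeability, the query falls in one of these cubes holding fewer than $k$ reference patterns with probability at most $C\delta^{-3n}/M$. Now $P_\infty$ is the error of a vote among $k$ labels drawn independently with probability $\eta(\mathbf X)$. Coupling these with the true labels gives

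$$|P_M-P_\infty|\le\sum_{j\le k}\mathbf E|\eta(\mathbf X_{(j)})-\eta(\mathbf X)|\le C\big(\delta^{\varepsilon'}+\delta+\delta^{-3n}/M\big).$$

Take $\delta=M^{-1/(4n)}$. ∎

### 6.2 PROOF OF THEOREM 2

**The zeta function.** Pass to the region under the graph of the latent density. Append two uniform coordinates, one to generate the label and one to serve as a tie-breaking key. A labeled pattern is now a uniform point $z$ of a subanalytic set $\Omega$ of volume one.

For a query $z$, order the patterns by distance and then by key. Let $U(z,z')$ be the volume of those preceding $z'$. This is a volume function, and it is uniformly distributed on $(0,1)$. We discard the subanalytic null set where it vanishes.

Let $f(z,z')$ be the volume of the $(k-1)$-tuples that precede $z'$ and, voting together with $z'$, misclassify $z$. For $k=1$, $f$ indicates that the two labels differ. Then $f$ is constructible and $0\le f\le U^{k-1}$. Conditioning on the $k$th neighbor gives, with $N=M-k$ and $g=f-P_\infty U^{k-1}$,

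$$P_M-P_\infty=k\binom Mk J_N,\qquad J_N=\int_{\Omega^2}g\,(1-U)^N.\tag{7}$$

Put

$$Z(s)=\int gU^s=\int fU^s-\frac{P_\infty}{s+k}.$$

This function has the properties in Theorem 4. It is holomorphic for $\operatorname{Re}s>-k$ and bounded for $\operatorname{Re}s\ge0$. The Phragmén–Lindelöf principle, applied to $Z(s)e^{Cs}$, gives $|Z(s)|\le Ce^{C|\operatorname{Re}s|}$ for $\pi/2\le|\arg s|\le3\pi/4$. In particular, $Z$ is bounded at infinity in every vertical strip.

Mellin inversion of the beta integral gives, for $N\ge1$ and $0<\sigma<k$,

$$J_N=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}w=\sigma}\frac{N!}{w(w+1)\cdots(w+N)}\,Z(-w)\,dw.\tag{8}$$

The kernel is $O(N^{-\operatorname{Re}w}|w|^{-2})$ in closed vertical strips of the open right half-plane. On compact subsets of that half-plane it equals $\Gamma(w)N^{-w}(1+O(1/N))$.

Let $\lambda_0\in[k,\infty]$ be the supremum of the $\sigma$ for which $Z(-w)$ extends holomorphically to $\operatorname{Re}w<\sigma$.

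**The case $\lambda_0=\infty$.** Here we deduce exact vanishing from a growth estimate, an idea borrowed from Ilyashenko's (1991) work on limit cycles. We use a special case of Domar's (1957) theorem. If $u$ is subharmonic in a rectangle and $u(s)\le C|\operatorname{Im}s|^{-C}$, then $u$ has an upper bound on each compact subset that depends only on $C$ and the two sets.

Apply this to $u(s)=\rho^{-1}\log|Z(\rho s)|$ near $s=-1$, for $\rho\ge1$. With Theorem 4(a), it shows that the entire function $Z$ has exponential type. On the imaginary axis, $Z$ is the Fourier transform of the image of the signed measure $g\,dz\,dz'$ under $-\log U$. By the Paley–Wiener theorem, this image has compact support. Hence $J_N$ decays exponentially, and (7) gives the first alternative.

**The case $\lambda_0<\infty$.** By Theorem 4(a), the obstruction to further continuation lies at the real point $w=\lambda_0$. If $\lambda_0\notin q^{-1}\mathbf Z$, Theorem 4(b) gives continuations from above and from below to a disc about $\lambda_0$. They agree on its left half, and hence everywhere, which is a contradiction. Thus $\lambda_0\in q^{-1}\mathbf Z$.

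Fix $\delta=1/(3q)$, and move the line in (8) to $\operatorname{Re}w=\lambda_0+\delta$. This leaves a loop around the segment $[\lambda_0,\lambda_0+\delta]$, beginning and ending at its right endpoint. Consequently

$$J_N=\Lambda(\log N)+O(N^{-\lambda_0-\delta}),\qquad\Lambda(L)=\frac1{2\pi\mathrm i}\oint\Gamma(w)Z(-w)e^{-wL}\,dw.\tag{9}$$

The function $\Lambda$ is entire and of exponential type. Shrinking the loop shows that $\Lambda(L)$ and $\Lambda'(L)$ are $O(e^{-(\lambda_0-\varepsilon)L})$ as $L\to+\infty$, for every $\varepsilon>0$. In fact

$$\limsup_{L\to+\infty}L^{-1}\log|\Lambda(L)|=-\lambda_0.\tag{10}$$

Otherwise $\int_0^\infty\Lambda(L)e^{w_0L}\,dL$ would be holomorphic near $w_0=\lambda_0$. For $w_0$ to the left of the loop, this integral equals

$$\frac1{2\pi\mathrm i}\oint\frac{\Gamma(w)Z(-w)}{w-w_0}\,dw.$$

Enlarging the loop to enclose $w_0$ shows that it differs from $\pm\Gamma(w_0)Z(-w_0)$ by a function holomorphic near $\lambda_0$. Then $Z(-w)$ would be regular at $\lambda_0$, which is false.

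Now take the loop to be the rectangle with vertical sides $\operatorname{Re}w=\lambda_0\pm\delta$ and horizontal sides $\operatorname{Im}w=\pm h$, where $h\le1$. The function $Z(-w)$ is bounded on the vertical sides, and Theorem 4(a) controls the horizontal ones. For real $y$ this gives

$$\log|\Lambda(\mathrm iy)|\le Ch^{-C}+h|y|.$$

Optimizing in $h$ gives $\log|\Lambda(\mathrm iy)|\le C(1+|y|)^{1-\varepsilon}$ for some $\varepsilon>0$. In particular,

$$\int\frac{\log^+|\Lambda(\mathrm iy)|}{1+y^2}\,dy<\infty.$$

For a nonzero entire function of exponential type with this property, Cartwright's theorem states that the upper limit in (10) is a limit outside a set of $L$ whose measure in $[0,L']$ is $o(L')$ (Levin, 1996, Lecture 16).

On $[\log N,\log(N+1)]$, the function $\Lambda$ varies by $O(N^{-\lambda_0-1+\varepsilon})$ for every $\varepsilon>0$. By (9), $|J_N|=N^{-\lambda_0+o(1)}$ along those $N$ for which this interval is not contained in the exceptional set. The remaining $N$ have logarithmic density zero, and the upper bound holds for all $N$. By (7), the second alternative holds with $\lambda=\lambda_0-k\in q^{-1}\mathbf Z$. Lemma 4 shows that $\lambda>0$. ∎

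### 6.3 PROOF OF THEOREM 3

If $z'$ has key $u$, then $U(z,z')$ is $(1-u)$ times the probability of an open ball plus $u$ times that of the closed ball. One-sided limits of subanalytic functions are subanalytic, so $U$ is comparable to a subanalytic function. By Theorem 4(c), $Z$ is meromorphic.

Move the line in (8) arbitrarily far to the right. The kernel has an asymptotic expansion in the powers $M^{-w-j}$, locally uniformly in $w$. The residues and (7) therefore give an expansion in powers $M^{-j/q}$ with coefficients polynomial in $\log M$. Terms with $j\le0$ vanish because $P_M\to P_\infty$.

If all terms vanish, the second alternative of Theorem 2 is impossible, so convergence is exponential. Otherwise, subtracting the expansions at $M+1$ and $M$ gives

$$P_{M+1}-P_M\sim-\lambda aM^{-\lambda-1}(\log M)^m,$$

which proves eventual monotonicity. ∎

## 7 DISCUSSION

The value $2/n$ depends on regularity, as the examples show, but the existence of an exponent does not. Among tame problems there are no irrational exponents and no rates such as $1/\log M$ or $e^{-\sqrt M}$. Something also survives of the observation that the exponent is insensitive to the distribution. As the weights of a generating network vary, the exponent is confined to a discrete set.

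Three limitations remain. First, untruncated normal densities are not subanalytic, so the numerical experiment of Snapp, Psaltis and Venkatesh is covered only after truncation. Second, $k$ is fixed, and the results concern convergence to $P_\infty$, which generally exceeds the Bayes error. Third, the proof confines $\lambda$ to a lattice but does not say which singularity survives cancellation between charts.

The exceptional set in Theorem 2 is unnecessary under the hypothesis of Theorem 3. It is also unnecessary when $P_\infty=0$, because $J_N$ is then monotone. We do not know whether it can always be removed.

### References

Atiyah, M. F. (1970), "Resolution of singularities and division of distributions," *Comm. Pure Appl. Math.*, 23, pp. 145–150.

Bernstein, I. N. and S. I. Gelfand (1969), "Meromorphic property of the functions $P^\lambda$," *Funct. Anal. Appl.*, 3, pp. 68–69.

Chaudhuri, K. and S. Dasgupta (2014), "Rates of convergence for nearest neighbor classification," *Advances in Neural Information Processing Systems*, 27.

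Cluckers, R., G. Comte, J.-P. Rolin and T. Servi (2024), "Mellin transforms of power-constructible functions," *Adv. Math.*, 459.

Cluckers, R. and D. J. Miller (2011), "Stability under integration of sums of products of real globally subanalytic functions and their logarithms," *Duke Math. J.*, 156, pp. 311–348.

Cluckers, R. and D. J. Miller (2013), "Lebesgue classes and preparation of real constructible functions," *J. Funct. Anal.*, 264, pp. 1599–1642.

Comte, G., J.-M. Lion and J.-P. Rolin (2000), "Nature log-analytique du volume des sous-analytiques," *Illinois J. Math.*, 44, pp. 884–888.

Cover, T. M. (1968), "Rates of convergence of nearest neighbor decision procedures," *Proc. First Annual Hawaii Conference on Systems Theory*, pp. 413–415.

Cover, T. M. and P. E. Hart (1967), "Nearest neighbor pattern classification," *IEEE Trans. Info. Theory*, 13, pp. 21–27.

Devroye, L., L. Györfi and G. Lugosi (1996), *A Probabilistic Theory of Pattern Recognition*. New York: Springer.

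Domar, Y. (1957), "On the existence of a largest subharmonic minorant of a given function," *Ark. Mat.*, 3, pp. 429–440.

van den Dries, L. and C. Miller (1996), "Geometric categories and o-minimal structures," *Duke Math. J.*, 84, pp. 497–540.

Fukunaga, K. and D. M. Hummels (1987), "Bias of nearest neighbor error estimates," *IEEE Trans. Pattern Anal. Mach. Intell.*, 9, pp. 103–112.

Ilyashenko, Yu. S. (1991), *Finiteness Theorems for Limit Cycles*. Providence: American Mathematical Society.

Kulkarni, S. R. and S. E. Posner (1995), "Rates of convergence of nearest neighbor estimation under arbitrary sampling," *IEEE Trans. Info. Theory*, 41, pp. 1028–1039.

Levin, B. Ya. (1996), *Lectures on Entire Functions*. Providence: American Mathematical Society.

Lion, J.-M. and J.-P. Rolin (1997), "Théorème de préparation pour les fonctions logarithmico-exponentielles," *Ann. Inst. Fourier*, 47, pp. 859–884.

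Nilsson, L. and M. Passare (2013), "Mellin transforms of multivariate rational functions," *J. Geom. Anal.*, 23, pp. 24–46.

Parusiński, A. (1994), "Lipschitz stratification of subanalytic sets," *Ann. Sci. École Norm. Sup.*, 27, pp. 661–696.

Psaltis, D., R. R. Snapp and S. S. Venkatesh (1994), "On the finite sample performance of the nearest neighbor classifier," *IEEE Trans. Info. Theory*, 40, pp. 820–837.

Snapp, R. R., D. Psaltis and S. S. Venkatesh (1991), "Asymptotic slowing down of the nearest-neighbor classifier," *Advances in Neural Information Processing Systems*, 3.

Snapp, R. R. and S. S. Venkatesh (1998), "Asymptotic expansions of the $k$ nearest neighbor risk," *Ann. Statist.*, 26, pp. 850–878.

Stone, C. J. (1977), "Consistent nonparametric regression," *Ann. Statist.*, 5, pp. 595–620.

Viering, T. and M. Loog (2023), "The shape of learning curves: a review," *IEEE Trans. Pattern Anal. Mach. Intell.*, 45; arXiv:2103.10948.

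Watanabe, S. (2009), *Algebraic Geometry and Statistical Learning Theory*. Cambridge: Cambridge University Press.
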